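# Limits on MaxCut Guarantees from Indefinite Solutions with Positive Semidefinite Principal Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact solution to the semidefinite relaxation of MaxCut may have a negative minimum eigenvalue $-\Lambda$. Lee and Mitchell showed how to modify and round such a solution, with a loss in the Goemans–Williamson ratio $\alpha$ that is linear in $\Lambda$ for small $\Lambda$. We ask how far this can be improved when the edge weights are nonnegative and the principal submatrices of order $k\ge3$ of the solution are positive semidefinite. Guarantees are measured against the objective value of the inexact solution. Let $\tau=\min\{1,\ln(1+\sqrt\Lambda)/\ln k\}$. For $\Lambda\ge(\ln k)^2$, the best modification loses a fraction $\Theta(\tau^2)$ of the objective value in the worst case. For large $k$ and $\ln\Lambda\ge(\ln k)^{3/4}$, the best ratio achievable by any rounding procedure is $\alpha-\Theta(\tau^2)$. The ratio $\alpha$ is recovered as $k\to\infty$ if and only if $\ln(1+\Lambda)=o(\ln k)$. For $\Lambda\le1$, every modification can be forced to lose $\Omega(\Lambda/(\ln k)^3)$, so for fixed $k$ a linear loss in this step is unavoidable.

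*Key words:* semidefinite programming, approximation algorithms, MaxCut, inexact solutions, integrality gaps

## 1. Introduction

The algorithm of Goemans and Williamson [1] finds a cut of expected weight at least $\alpha\approx0.87856$ times the value of a semidefinite programming (SDP) relaxation. Feige and Schechtman [2] showed that this constant cannot be increased. Large SDPs are often handled by enlarging the semidefinite cone, and the matrix that is returned may then be indefinite. Lee and Mitchell [3] obtained guarantees for such a matrix by moving it toward the identity before rounding, and they suggested that more elaborate modifications might do better. In this paper, we determine how much can be gained, over a wide range of parameters, for relaxations that keep the small principal submatrices positive semidefinite.

Take a graph with $n$ vertices and nonnegative edge weights $w_{ij}$, not all zero. Let $C$ be one quarter of its Laplacian, so that $C\bullet X=\frac12\sum_{i<j}w_{ij}(1-X_{ij})$ when $X$ has unit diagonal. Let $Z^*_{mc}$ be the weight of a maximum cut, and let $Z_{SDP}$ be the optimal value of

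$$
\begin{array}{rl}
\max & C\bullet X\\
\text{subject to} & X_{ii}=1,\quad i=1,\dots,n\\
& X\succeq0.
\end{array}\tag{1}
$$

Throughout, $k\ge3$ is an integer and $\Lambda>0$. Call a symmetric matrix $X$ *$(k,\Lambda)$-admissible* if it has unit diagonal, its principal submatrices of order at most $k$ are positive semidefinite, and $\lambda_{\min}(X)\ge-\Lambda$. Let $Z^{k,\Lambda}$ be the maximum of $C\bullet X$ over these matrices. The eigenvalue condition can be written as $X+\Lambda\,\mathrm{Diag}(X)\succeq0$, so this is a conic relaxation of the kind considered in [3]. Define

$$
\mu(k,\Lambda):=\inf\frac{Z_{SDP}}{Z^{k,\Lambda}},\qquad
\alpha(k,\Lambda):=\inf\frac{Z^*_{mc}}{Z^{k,\Lambda}},
$$

where the infima are over weighted graphs of all sizes.

The first quantity is the fraction of the objective value that can always be kept when an optimal admissible matrix is modified to be feasible in (1). The second is the best performance ratio that the value of this matrix can certify, whatever procedure is used to find the cut. The comparison is with the relaxed value because an algorithm could otherwise discard the inexact solution and solve (1).

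By [1, 2], we have $\alpha\,\mu(k,\Lambda)\le\alpha(k,\Lambda)\le\alpha$. With $\theta=1/(1+\Lambda)$, the modification $\theta X+(1-\theta)I$ of [3, Theorem 2] gives

$$
\mu(k,\Lambda)\ge\frac{1+\theta}{2},\qquad \alpha(k,\Lambda)\ge\alpha\,\frac{1+\theta}{2}.\tag{2}
$$

The second bound is below the trivial ratio $1/2$ once $\Lambda\ge7$. Our bounds are expressed in terms of

$$
\tau(k,\Lambda):=\min\left\{1,\ \frac{\ln(1+\sqrt\Lambda)}{\ln k}\right\}.
$$

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

Matrices with positive semidefinite principal submatrices of order $k$ were studied by Blekherman et al. [4], who bounded their Frobenius distance to the semidefinite cone in terms of $k$ and $n$. Lower bounds on the size of cones that approximate the semidefinite cone are given in [5, 6]. For MaxCut, Charikar et al. [7] used locally treelike graphs to construct integrality gaps for local relaxations. O'Donnell and Schramm [8] and Hopkins et al. [9] showed that local constraints can nevertheless certify spectral information. These results are stated in terms of the size or spectrum of the instance, whereas ours depend only on $k$ and the minimum eigenvalue of the solution.

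In §2 we prove that $1-\mu(k,\Lambda)=O(\tau^2+k^{-1/2})$. Our main results are the lower bounds. In §3 we show that no modification improves on this order when $\Lambda\ge(\ln k)^2$, and that the linear loss in the first bound of (2) is necessary for fixed $k$. In §4 we show that no rounding procedure improves on the order $\tau^2$ when $k$ is large and $\ln\Lambda\ge(\ln k)^{3/4}$.

## 2. An Improved Guarantee for MaxCut

We begin with a standard sampling argument; a similar one is used in [4].

**Lemma 1.** *If $X$ is $(k,\Lambda)$-admissible then $\xi^TX\xi\ge-\|\xi\|_1^2/(k-1)$ for every vector $\xi$.*

PROOF. Assume $\|\xi\|_1=1$. Draw $k$ indices independently, choosing $i$ with probability $|\xi_i|$, and let $z$ be the sum of the corresponding vectors $\mathrm{sgn}(\xi_i)e_i$. Since $z$ has at most $k$ nonzero entries, $0\le \mathbb E\,z^TXz=k+k(k-1)\,\xi^TX\xi$. □

The next proof adapts the doubling of walk lengths in [8, 9], with Chebyshev polynomials in place of powers of the walk matrix.

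**Proposition 1.** *Let $X$ be $(k,\Lambda)$-admissible, let $J\ge1$ be a power of two, and let*
$$
\varepsilon:=\sinh^2\left(\frac{\operatorname{arsinh}\sqrt\Lambda}{J}\right)+\frac{4\cdot7^J}{k-1}.
$$
*There is a matrix $\bar X$, feasible in (1), with $|\bar X_{ij}-X_{ij}|\le2\varepsilon$ for all $i,j$.*

PROOF. We first show that
$$
K\bullet X\ge-\varepsilon\sum_{i,j}|K_{ij}|\qquad\text{for all }K\succeq0.\tag{3}
$$
After deleting zero rows and scaling, we may assume that the diagonal matrix $\Pi$ with $\Pi_{ii}=\sum_j|K_{ij}|$ is invertible and has trace one. Diagonal dominance gives $0\preceq K\preceq\Pi$. Let $B=I-2\Pi^{-1}K$. Its absolute row sums are at most 3, and $\Pi^{1/2}B\Pi^{-1/2}$ is symmetric with spectrum in $[-1,1]$.

For a polynomial $p$, let $\mathcal L(p)=(\Pi\,p(B))\bullet X$, so $\mathcal L(1)=1$. If $\xi_i^T$ is the $i$th row of $p(B)$ then $\Pi\,p(B)^2=p(B)^T\Pi\,p(B)=\sum_i\Pi_{ii}\xi_i\xi_i^T$. By Lemma 1,
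$$
\mathcal L(p^2)\ge-\max_i\|\xi_i\|_1^2/(k-1).\tag{4}
$$

Let $P_j$ be the Chebyshev polynomial of degree $j$ and let $m_j=\mathcal L(P_j)$. The recurrence $P_{j+1}(t)=2tP_j(t)-P_{j-1}(t)$ shows that $P_j(B)$ has absolute row sums at most $7^j$. The entries of $X$ lie in $[-1,1]$, so $|m_j|\le7^j$. Applying (4) to $P_j-m_j$ and using $P_{2j}=2P_j^2-1$ gives
$$
m_{2j}\ge2m_j^2-1-\delta\quad\text{for }2j\le J,\qquad\text{where }\delta:=8\cdot7^J/(k-1).\tag{5}
$$
Further, $\Pi(I-P_J(B))$ is positive semidefinite with trace at most 2, so $m_J\le1+2\Lambda$.

We have $-K\bullet X=(m_1-1)/2$, so (3) holds if $m_1\le1+\delta$. Otherwise write $m_1=\delta+\cosh u$ with $u>0$. Induction using (5) gives $m_j\ge\delta+\cosh(ju)$ for $j=1,2,4,\dots,J$. Thus $\sinh^2(Ju/2)\le\Lambda$, and $-K\bullet X=\sinh^2(u/2)+\delta/2\le\varepsilon$. This proves (3).

Suppose now that no suitable $\bar X$ exists. By separation, there is a symmetric $A$ with zero diagonal and $\sum_{i,j}|A_{ij}|=1$ such that $A\bullet X-2\varepsilon$ exceeds the maximum of $A\bullet Y$ over the feasible region of (1). By strong duality, this maximum equals $\sum_iy_i$ for some $y$ with $K:=\mathrm{Diag}(y)-A\succeq0$. Here $y\ge0$ and $\sum_iy_i\le1$. Hence $\sum_{i,j}|K_{ij}|\le2$ and $K\bullet X<-2\varepsilon$, contradicting (3). □

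**Theorem 2.** *With $\tau=\tau(k,\Lambda)$, both $1-\mu(k,\Lambda)$ and $\alpha-\alpha(k,\Lambda)$ are $O(\tau^2+k^{-1/2})$.*

PROOF. We may assume $k\ge49$ and $\tau<1$. Let $J$ be the largest power of two with $7^J\le\sqrt k$, so $J\ge(\ln k)/8$. Since $\operatorname{arsinh}t\le2\ln(1+t)$, we have $\varepsilon\le\sinh^2(16\tau)+O(k^{-1/2})=O(\tau^2+k^{-1/2})$.

Let $X$ attain $Z^{k,\Lambda}$, so $C\bullet X\ge C\bullet I$. The matrix of Proposition 1 satisfies
$$
C\bullet\bar X\ge C\bullet X-2\varepsilon\,C\bullet I\ge(1-2\varepsilon)\,C\bullet X.
$$
This gives the first bound, and rounding $\bar X$ as in [1] gives the second. □

The modification does not need to see the graph: one can take the feasible matrix nearest to $X$ in the entrywise maximum norm.

## 3. Limits on Modifying the Solution

As in [7], we start from a graph of large girth, define a solution that is valid on trees, and set it to zero between distant vertices. The discarded entries must be very small if the principal submatrices are to stay positive semidefinite. Damping the entries along each edge would cost objective value. We instead spread them over many coordinates by applying a Hadamard matrix on each edge. The resulting chains of quadratic penalties resemble Kitaev's clock construction [10].

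### 3.1. A signed graph

Fix $k$ and set
$$
L:=\lceil40\log_2k\rceil,\qquad \eta:=k\,2^{-L/2},\qquad D:=65538.
$$
Let $\ell$ be an integer with $1\le\ell\le L$. Since $\eta\le k^{-19}$ and $L\le22k\le k^4$, we have
$$
\eta\le k^{-11}\ell^{-2}.\tag{6}
$$

The number $D-1$ is a prime congruent to 1 modulo 4. By Lubotzky et al. [11], there are therefore $D$-regular graphs with $N\to\infty$ vertices and girth at least $(\frac43-o(1))\log_{D-1}N$. Take such a graph $H$ with girth greater than $k^2L$. Form $H_\ell$ by replacing each edge with a path of $\ell$ edges. Color the edges of $H_\ell$ so that no path with at most $k^2L$ edges repeats a color. A greedy coloring does this with a number $q$ of colors that is independent of $N$. Let $Q=2^q$.

For an edge $e$ of color $j$, define the $Q\times Q$ matrix
$$
U_e:=s_e\;I_2\otimes\dots\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\dots\otimes I_2,
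$$
where the Hadamard factor is in position $j$ and $s_e=\pm1$. These matrices are symmetric and orthogonal, and they commute. For a path $P$, let $U_P=\prod_{e\in P}U_e$. If $P$ has $j\le k^2L$ edges then every entry of $U_P$ has absolute value at most $2^{-j/2}$.

Let $M$ be the symmetric block matrix, indexed by the vertices of $H$, whose $(u,v)$ block is $U_P$ if the edge $uv$ was replaced by $P$, and is zero if $uv$ is not an edge.

**Lemma 3.** *For sufficiently large $N$, the signs $s_e$ can be chosen so that the spectral norm satisfies $\|M\|\le D/2$.*

PROOF. We use the trace method. Choose the signs independently and uniformly, and let $t$ be one less than the girth of $H$. Expand $\operatorname{tr}M^{2t}$ as a sum over closed walks in $H$. A walk that uses some edge an odd number of times has expected contribution zero.

Any other walk contributes at most $Q$. It uses at most $t$ distinct edges, and these form a tree. Exactly $t$ of its steps lead away from its starting point in this tree, each with at most $D$ choices, and the remaining steps are forced. Hence $\mathbb E\operatorname{tr}M^{2t}\le QN4^tD^t$. For some choice of signs,
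$$
\|M\|\le2\sqrt D\,(QN)^{1/(2t)}\le2D^{7/8}+o(1).
$$
Since $D>4^8$, this is less than $D/2$ for large $N$. □

Fix such a graph and such signs. We now define a signed graph. Its *nodes* are the pairs $(u,\omega)$ with $u$ a vertex of $H_\ell$ and $1\le\omega\le Q$. For each edge $uv$ of $H_\ell$ and each nonzero entry $(U_{uv})_{\omega\omega'}$, there is a *link* between $i=(u,\omega)$ and $j=(v,\omega')$, with sign $A_{ij}=\sqrt2\,(U_{uv})_{\omega\omega'}$.

The links over $uv$ split into $Q/2$ cycles of length four, which we call *squares*. The product of the signs around a square is $-1$, which is the sign pattern of the CHSH inequality [12]. Given a unit vector $a_i$ at each node, define the *defect* of a square $S$ with sides $\{i_1,i_2\}$ and $\{j,j'\}$ as
$$
\delta_S:=4-\sqrt2\sum_{\text{links }ij\text{ of }S}A_{ij}a_i^Ta_j
=\sum_{i\in\{i_1,i_2\}}\left|a_i-\frac{A_{ij}a_j+A_{ij'}a_{j'}}{\sqrt2}\right|^2.\tag{7}
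$$
The equality follows from orthogonality of the Hadamard matrix, and it also holds with the two sides exchanged.

**Proposition 2.** *(a) For any unit vectors $a_i$, the mean of $\delta_S$ over the squares is at least $2/\ell^2$.*

*(b) Let $\Lambda_\ell:=2LD^{\lceil L/\ell\rceil}$. There is a $(k,\Lambda_\ell)$-admissible matrix $X$, indexed by the nodes, with $X_{ij}=A_{ij}/(\sqrt2(1+\eta))$ on every link.*

PROOF. (a) Let $W_u$ be the matrix with rows $a_{(u,\omega)}^T$, so $\|W_u\|_F^2=Q$. By (7), the defects of the squares over $uv$ sum to $\|W_u-U_{uv}W_v\|_F^2$. Telescoping along each replaced edge and using the Cauchy–Schwarz inequality and Lemma 3, we obtain
$$
\sum_S\delta_S\ge\frac1\ell\sum_{uv\in E(H)}\|W_u-M_{uv}W_v\|_F^2\ge\frac{(D-\|M\|)NQ}{\ell}\ge\frac{DNQ}{2\ell}.
$$
There are $\ell DNQ/4$ squares, which gives (a).

(b) Let $X^0$ be the block matrix whose $(u,v)$ block is $U_P$ if a path $P$ with at most $L$ edges joins $u$ and $v$ in $H_\ell$, and is zero otherwise. Such a path is unique because of the girth, and the diagonal blocks are identities.

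For each length from 1 to $L$, at most $2D^{\lceil L/\ell\rceil}$ paths start at a given vertex. Each block row of $X^0-I$ therefore contains at most $\Lambda_\ell$ nonzero blocks, all orthogonal. Hence $\|X^0-I\|\le\Lambda_\ell$.

Now take at most $k$ nodes. Let $\mathcal F$ consist of their underlying vertices together with all paths of at most $L$ edges between these vertices. It has fewer than $k^2L$ edges, so it is a forest. Choose a root in each component and let $P(u)$ be the path from $u$ to its root. Let $Y$ have $(u,v)$ block $U_{P(u)}U_{P(v)}^T$ when $u$ and $v$ lie in the same component, and zero otherwise. Then $Y\succeq0$. Since $U_e^2=I$, each nonzero block equals $U_P$ for the path $P$ from $u$ to $v$ in $\mathcal F$.

On the chosen nodes, $X^0$ and $Y$ differ only where this path has more than $L$ edges. There the entry of $X^0$ is zero and that of $Y$ is at most $2^{-L/2}$ in absolute value. The chosen principal submatrix of $X^0$ thus has minimum eigenvalue at least $-\eta$. The matrix $X=(X^0+\eta I)/(1+\eta)$ has the required properties. □

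We use two further observations. First, let $\Gamma$ be a positive semidefinite matrix of order $n'$ with unit diagonal. Then
$$
X\otimes\Gamma\text{ is }(k,n'\Lambda_\ell)\text{-admissible}.\tag{8}
$$
Indeed, any $k$ of its indices involve at most $k$ indices of $X$, and the eigenvalues of $\Gamma$ lie in $[0,n']$.

Second, given $\Lambda'\ge D$, let $j=\min\{L,\lfloor\log_D\Lambda'\rfloor\}$ and take $\ell=\lceil L/j\rceil$. Then $\lceil L/\ell\rceil\le j$ and $1/\ell=\Theta(j/L)$, so
$$
\Lambda_\ell\le2L\Lambda'\qquad\text{and}\qquad1/\ell=\Theta(\tau(k,\Lambda')).\tag{9}
$$

### 3.2. The resulting MaxCut instance

**Theorem 4.** *For all $k\ge3$ and $\Lambda>0$,*
$$
1-\mu(k,\Lambda)=\Omega\left(\tau(k,\Lambda/\ln k)^2\right).
$$
*In particular, $1-\mu(k,\Lambda)=\Theta(\tau(k,\Lambda)^2)$ if $\Lambda\ge(\ln k)^2$, and $1-\mu(k,\Lambda)=\Omega(\Lambda/(\ln k)^3)$ if $\Lambda\le1$.*

PROOF. Form a graph with vertices $(i,\sigma)$, where $i$ is a node and $\sigma=\pm1$. For each link $ij$ and each $\sigma$, join $(i,\sigma)$ to $(j,-\sigma A_{ij})$ with weight one. Also join $(i,1)$ to $(i,-1)$ with weight equal to half the number of links at $i$. If there are $R$ links, the total weight is $3R$.

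Write the unit vectors of a feasible solution to (1) as $p_i+\sigma o_i$, so that $|p_i|^2+|o_i|^2=1$. Expanding the objective function gives
$$
2R+\sum_{\text{links }ij}A_{ij}o_i^To_j-\frac12\sum_{\text{links }ij}|p_i+p_j|^2.
$$
Each $o_i$ can be extended to a unit vector using a new coordinate of its own. Proposition 2(a) and (7) then give
$$
Z_{SDP}\le2R+\frac R{\sqrt2}\left(1-\frac1{2\ell^2}\right).
$$

By (8), the matrix with entries $\sigma\sigma'X_{ij}$ is $(k,2\Lambda_\ell)$-admissible. Its value is $2R+R/(\sqrt2(1+\eta))$, which exceeds $Z_{SDP}$ by $\Omega(R/\ell^2)$ because of (6). Give this matrix weight $t=\min\{1,\Lambda/(2\Lambda_\ell)\}$ in a convex combination with an optimal solution to (1). The result is $(k,\Lambda)$-admissible. Since $Z^{k,\Lambda}\le3R$, we conclude that $1-\mu(k,\Lambda)=\Omega(t/\ell^2)$.

Let $\Lambda'=\Lambda/\ln k$. If $\Lambda'\ge D$, choose $\ell$ as in (9), which makes $t=\Omega(1)$. If $\Lambda'<D$, choose $\ell=L$, which makes $t/\ell^2=\Omega(\Lambda'/(\ln k)^2)$. In both cases $t/\ell^2=\Omega(\tau(k,\Lambda')^2)$. This proves the general bound, and the bound for $\Lambda\le1$ is a special case.

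Finally, if $\Lambda\ge(\ln k)^2$ then $\Lambda'\ge\sqrt\Lambda$, so $\tau(k,\Lambda')\ge\frac12\tau(k,\Lambda)$. In this range $k^{-1/2}=O(\tau(k,\Lambda)^2)$, so Theorem 2 supplies the matching upper bound. □

## 4. Limits on Rounding the Solution

Theorem 4 leaves open the possibility that the loss could be recovered in the rounding step, since its graphs need not be hard to round. To exclude this, we replace each node by a Gaussian version of the graph of [2].

Let $\rho\approx0.689$ be the correlation at which the analysis of [1] is tight, so that
$$
\alpha=\frac{1+\varphi}{1+\rho},\qquad\text{where }\varphi:=\frac2\pi\arcsin\rho.
$$
The construction depends on the numerical fact that $r:=\sqrt2\,\rho<1$.

### 4.1. Inequalities in Gaussian space

Let $m\ge2$ and $0<t<1$. Standard Gaussian vectors $x,y\in\mathbb R^m$ are *$t$-correlated* if $y=tx+\sqrt{1-t^2}\,x'$, with $x'$ an independent copy of $x$. Write $\langle f,g\rangle_t=\mathbb E\,f(x)g(y)$ and $\|f\|_t^2=\langle f,f\rangle_t$. For a unit vector $a$, let $h_a(x)=\mathrm{sgn}(a^Tx)$. Let $F_t(s)=2\Phi(ts/\sqrt{1-t^2})-1$, where $\Phi$ is the standard normal distribution function.

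We use the following standard facts [13], in which $f_j$ is the part of degree $j$ in the Hermite expansion of $f$:
$$
\|f\|_t^2=\sum_jt^j\,\mathbb Ef_j^2,\qquad \|f\|_t\le\left(\mathbb E|f|^{1+t}\right)^{1/(1+t)},\tag{10}
$$
$$
\langle h_a,h_b\rangle_t=\frac2\pi\arcsin(t\,a^Tb),\qquad\langle f,h_a\rangle_t=\mathbb E\,f(x)F_t(a^Tx).\tag{11}
$$
We also need the robust form of Borell's theorem due to Mossel and Neeman, rescaled to the range $[-1,1]$.

**Lemma 5.** *[14, Corollary 1.9] There is a constant $c>0$ such that if $g:\mathbb R^m\to[-1,1]$ has mean zero and $\|g\|_\rho^2\ge\varphi-\delta$, then $\mathbb E|g-h|=O(\delta^c)$ for the $\pm1$ indicator $h$ of some half-space. The constants do not depend on $m$.* □

We need a quadratic estimate, which we derive from Lemma 5 by a second variation argument. Closely related refinements of Lemma 5 were given by Eldan [15] and, by variational methods, Heilman [16].

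**Lemma 6.** *There is an absolute constant $c_1>0$ such that for every measurable $f:\mathbb R^m\to[-1,1]$ there is a unit vector $a$ with*
$$
-\mathbb E\,f(x)f(-y)\le\varphi-c_1\|f-h_a\|_r^2,
$$
*where $x$ and $y$ are $\rho$-correlated.*

PROOF. Let $g$ be the odd part of $f$. The left side equals $\|g\|_\rho^2-\|f-g\|_\rho^2\le\|g\|_\rho^2$. Choose $a$ to maximize $\langle g,h_a\rangle_\rho$, and write $x=(s,z)$ with $s=a^Tx$ and $z\in a^\perp$. Put $e=g-h_a$ and $F=F_\rho$. Both $e$ and $f-h_a$ have sign opposite to $s$, so
$$
d:=\varphi-\langle g,h_a\rangle_\rho=\mathbb E|e\,F(s)|=\mathbb E|(f-h_a)F(s)|.
$$
Also $\varphi-\|g\|_\rho^2=2d-\|e\|_\rho^2$. It suffices to prove that $\|f-h_a\|_r^2=O(d)$ and $\varphi-\|g\|_\rho^2=\Omega(d)$.

*Preliminary estimates.* Let $\kappa_t(s)$ be the sequence whose $j$th term is $t^{j/2}$ times the $j$th orthonormal Hermite polynomial at $s$. Mehler's formula states that
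$$
\kappa_t(s)^T\kappa_t(s')=\frac1{\sqrt{1-t^2}}\exp\left(\frac{2tss'-t^2(s^2+s'^2)}{2(1-t^2)}\right).\tag{12}
$$
In particular, $\kappa_t$ is continuous as a map into the square-summable sequences. For a bounded function $b$, let $\tilde b(z)=\mathbb E_s[b(s,z)\kappa_t(s)]$. By (10), $\|b\|_t=\|\tilde b\|_t$, where squared norms of sequence-valued functions are summed over the components.

Let $b$ be $e$ or $f-h_a$, and let $0<\epsilon\le1$. Split $b=b'+b''$, with $b'$ supported on $|s|\le\epsilon$ and $b''$ on $|s|>\epsilon$. Let $u_\pm(z)=\mathbb E_s[\,|b'|\,\mathbf 1_{\pm s>0}]$.

Since $|b|\le2$, the product of $|b'|$ and the density of $s$ is at most $\sqrt{2/\pi}$. A measure of mass $u$ on a half-line with this density bound has first moment at least $\sqrt{\pi/8}\,u^2$. Concavity gives $|F(s)|\ge|s|F(\epsilon)/\epsilon$ for $|s|\le\epsilon$. Therefore
$$
\mathbb E(u_+^2+u_-^2)\le\gamma d,\qquad\mathbb E|b''|\le\frac d{F(\epsilon)},\qquad\text{where }\gamma:=\sqrt{\frac8\pi}\,\frac\epsilon{F(\epsilon)}.\tag{13}
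$$
Note that $\gamma\to2\sqrt{1-\rho^2}/\rho$ as $\epsilon\to0$.

*The bound on $\|f-h_a\|_r$.* Take $b=f-h_a$, $\epsilon=1$ and $t=r$. We have
$$
\|b'\|_r^2\le\max_{|s|\le1}|\kappa_r(s)|^2\,\mathbb E(u_++u_-)^2\qquad\text{and}\qquad\|b''\|_r^2\le2\,\mathbb E|b''|.
$$
Both are $O(d)$ by (13), so $\|f-h_a\|_r^2=O(d)$.

*The bound on $\|g\|_\rho$ for small $d$.* Take $b=e$ and $t=\rho$, and write $\kappa=\kappa_\rho$. The function $u(z):=\mathbb E_s\,b'=u_--u_+$ is odd, and $\mathbb Eu^2\le\gamma d$. If $u_1$ is its part of degree one then (10) gives $\|u-u_1\|_\rho^2\le\rho^3\gamma d$. From (10) and (13) we also have
$$
\|\tilde e-u\,\kappa(0)\|_\rho\le\max_{|s|\le\epsilon}|\kappa(s)-\kappa(0)|\sqrt{2\gamma d}+\left(\frac{2d}{F(\epsilon)}\right)^{1/(1+\rho)}.
$$

The first order condition for the choice of $a$ is $\mathbb E[g\,F'(s)z]=0$, and hence $\mathbb E[e\,F'(s)z]=0$. By (12), $F'(s)$ is a constant multiple of $\kappa(s)^T\kappa(0)$. Thus $\tilde e$ is orthogonal to $u_1\kappa(0)$ in $\langle\cdot,\cdot\rangle_\rho$, and so $\|e\|_\rho\le\|\tilde e-u_1\kappa(0)\|_\rho$. The triangle inequality now gives
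$$
\|e\|_\rho\le\left(|\kappa(0)|\sqrt{\rho^3\gamma}+\sqrt{2\gamma}\max_{|s|\le\epsilon}|\kappa(s)-\kappa(0)|\right)\sqrt d+\left(\frac{2d}{F(\epsilon)}\right)^{1/(1+\rho)}.
$$
As $\epsilon\to0$, the coefficient of $\sqrt d$ tends to $\sqrt2\rho<1$. Fix $\epsilon$ so that the coefficient is less than one. Since $1/(1+\rho)>1/2$, there is an absolute $d_0>0$ such that $\|e\|_\rho^2\le d$ whenever $d\le d_0$. In that case $\varphi-\|g\|_\rho^2\ge d$.

*The bound on $\|g\|_\rho$ for large $d$.* Suppose $\|g\|_\rho^2\ge\varphi-\delta$. Since $\mathbb Eg=0$, the half-space of Lemma 5 satisfies $|\mathbb Eh|=O(\delta^c)$. Translating its boundary to the origin gives a unit vector $a'$ with $\mathbb E|g-h_{a'}|=O(\delta^c)$. By the choice of $a$,
$$
d\le\varphi-\langle g,h_{a'}\rangle_\rho\le\mathbb E|g-h_{a'}|=O(\delta^c).
$$
Hence $d>d_0$ forces $\varphi-\|g\|_\rho^2=\Omega(1)$. This is $\Omega(d)$ because $d\le2$. □

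**Lemma 7.** *There are absolute constants $c_2,c_3>0$ with the following property. At each node of a square $S$, take a unit vector $a_i\in\mathbb R^m$ and a measurable $f_i:\mathbb R^m\to[-1,1]$, and let $e_i=f_i-h_{a_i}$. For $r$-correlated $x$ and $y$,*
$$
-\sum_{\text{links }ij\text{ of }S}\mathbb E\,f_i(x)f_j(-A_{ij}y)\le4\varphi-c_2\delta_S+c_3\sum_{i\in S}\|e_i\|_r^2.
$$

PROOF. Substitute $f_i=h_{a_i}+e_i$ and group the terms by their degree in the functions $e_i$.

By (11), the terms of degree zero sum to $\frac2\pi\sum\arcsin(r\cos\vartheta_{ij})$, where $\vartheta_{ij}=\arccos(A_{ij}a_i^Ta_j)$. The signs have product $-1$, so the four angles are the step lengths of a path on the sphere from a point to its antipode. They therefore sum to at least $\pi$. Let
$$
\psi(\vartheta):=\arcsin(r\cos\vartheta)-r(1-r^2)\cos\vartheta.
$$
This function is decreasing on $[0,\pi]$ and satisfies $\psi(\pi-\vartheta)=-\psi(\vartheta)$. It is concave on $[0,\pi/2]$, since
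$$
\psi''(\vartheta)=-r(1-r^2)\cos\vartheta\left((1-r^2\cos^2\vartheta)^{-3/2}-1\right).
$$

We claim that $\sum\psi(\vartheta_{ij})\le4\psi(\pi/4)$. We may decrease the angles until they sum to $\pi$. If none exceeds $\pi/2$, the claim is Jensen's inequality. Otherwise the other three sum to some $\sigma<\pi/2$, and the total is at most $3\psi(\sigma/3)-\psi(\sigma)$. By concavity this is nondecreasing in $\sigma$. As $\psi(\pi/2)=0$, it is at most $3\psi(\pi/6)+\psi(\pi/2)\le4\psi(\pi/4)$.

By the claim and (7), the terms of degree zero sum to at most $4\varphi-\frac{\sqrt2}\pi r(1-r^2)\,\delta_S$.

The terms linear in $e_i$ sum to $\langle e_i,h_b+h_{b'}\rangle_r$, where $b=A_{ij}a_j$ and $b'=A_{ij'}a_{j'}$ come from the two neighbors of $i$ in $S$. By (7), $|\sqrt2a_i-b-b'|\le\sqrt{2\delta_S}$. Comparing the lengths of $\sqrt2a_i-b$ and $b'$ gives $|2a_i^Tb-\sqrt2|=O(\sqrt{\delta_S})$. Hence the unit vector $b''=2(a_i^Tb)a_i-b$ satisfies $|b'-b''|=O(\sqrt{\delta_S})$.

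If $a_i^Tb>0$ then $F_r(b^Tx)+F_r(b''^Tx)$ has the sign of $a_i^Tx$, because $F_r$ is odd and increasing. The function $e_i$ has the opposite sign, so $\langle e_i,h_b+h_{b''}\rangle_r\le0$. By (11) and $r<1$, we have $\|h_{b'}-h_{b''}\|_r=O(|b'-b''|)$. It follows that
$$
\langle e_i,h_b+h_{b'}\rangle_r\le O\left(\sqrt{\delta_S}\,\|e_i\|_r\right).
$$
If $a_i^Tb\le0$ then $\delta_S=\Omega(1)$, and the same bound follows from the Cauchy–Schwarz inequality.

The terms of degree two sum to at most $\sum_{ij}\|e_i\|_r\|e_j\|_r\le\sum_i\|e_i\|_r^2$. Applying the arithmetic-geometric mean inequality to the linear terms completes the proof. □

### 4.2. The integrality ratio

**Theorem 8.** *There is an absolute constant $k_0$ such that if $k\ge k_0$ and $\ln\Lambda\ge(\ln k)^{3/4}$ then*
$$
\alpha(k,\Lambda)=\alpha-\Theta\left(\tau(k,\Lambda)^2\right).
$$

PROOF. In this range Theorem 2 gives $\alpha-\alpha(k,\Lambda)=O(\tau(k,\Lambda)^2)$, so it remains to construct an instance. Choose $\ell$ as in (9) with $\Lambda'=\sqrt\Lambda$, which is at least $D$ for large $k$. Then $1/\ell=\Theta(\tau(k,\Lambda))$ and $\ell=O((\ln k)^{1/4})$.

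Let $\beta=c_1/(c_1+c_3)$. Generate a random edge between points of the form $(i,x)$, with $i$ a node and $x\in\mathbb R^m$, by choosing a square uniformly and then proceeding as follows:

1. With probability $1-\beta$, choose one of its nodes $i$ uniformly, draw $\rho$-correlated $x,y$, and join $(i,x)$ to $(i,-y)$.
2. With probability $\beta$, choose one of its links $ij$ uniformly, draw $r$-correlated $x,y$, and join $(i,x)$ to $(j,-A_{ij}y)$.

A cut is a family of measurable functions $f_i:\mathbb R^m\to\{-1,1\}$. Write the probability that it separates the ends of the random edge as $(1+V)/2$. Choose $a_i$ for each $f_i$ by Lemma 6. Let $\bar e$ be the mean of $\|f_i-h_{a_i}\|_r^2$ over a random node of a random square, and let $\bar\delta$ be the mean defect. Lemmas 6 and 7 give
$$
V\le(1-\beta)(\varphi-c_1\bar e)+\beta\left(\varphi-\frac{c_2\bar\delta}4+c_3\bar e\right)=\varphi-\frac{\beta c_2\bar\delta}4.
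$$
By Proposition 2(a), for every $m$ and every cut,
$$
V\le\varphi-10\zeta,\qquad\text{where }\zeta:=\frac{\min\{1,\beta c_2\}}{20\,\ell^2}.\tag{14}
$$

We now make the graph finite. Take $m=\lceil1/\zeta\rceil$ and a $\zeta$-net of the unit sphere in $\mathbb R^m$ with $n'\le(3/\zeta)^m$ points. Let $\nu(x)$ be the net point nearest to $x/|x|$. Replace each point $(i,x)$ by $(i,\nu(x))$, and weight each edge by its probability. Loops contribute nothing to a cut or to the relaxed objective, so they can be discarded. By (14),
$$
Z^*_{mc}\le\tfrac12(1+\varphi-10\zeta).
$$

Let $\Gamma$ be the Gram matrix of the net and let $\hat X=X\otimes\Gamma$, with $X$ from Proposition 2(b). We have
$$
\ln(2Ln')=O\left(\ln\ln k+\ell^2\ln(2\ell)\right)=o\left((\ln k)^{3/4}\right).
$$
For large $k$ it follows that $n'\Lambda_\ell\le2Ln'\sqrt\Lambda\le\Lambda$, so $\hat X$ is $(k,\Lambda)$-admissible by (8).

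It remains to find the value of $\hat X$. The part of degree one of $x/|x|$ is $(\mathbb E|x|/m)\,x$. Its mean squared length is $(\mathbb E|x|)^2/m\ge1-1/m$, since $|x|$ has variance at most one. By (10), $t$-correlated vectors satisfy $\mathbb E[x^Ty/(|x||y|)]\ge t-\zeta$. Hence $\sigma\,\mathbb E[\nu(x)^T\nu(\sigma y)]\ge t-3\zeta$ for $\sigma=\pm1$. For large $k$, (6) gives $\eta\le\zeta$, so
$$
2\,C\bullet\hat X\ge1+(1-\beta)(\rho-3\zeta)+\beta\,\frac{r-3\zeta}{\sqrt2(1+\eta)}\ge1+\rho-4\zeta.
$$
Using $1+\varphi=\alpha(1+\rho)$, we conclude that
$$
\alpha(k,\Lambda)\le\frac{1+\varphi-10\zeta}{1+\rho-4\zeta}\le\alpha-3\zeta=\alpha-\Omega\left(\tau(k,\Lambda)^2\right),
$$
as required. □

**Corollary 9.** *Let $\Lambda$ depend on $k$. Then $\alpha(k,\Lambda)\to\alpha$ as $k\to\infty$ if and only if $\ln(1+\Lambda)=o(\ln k)$.*

PROOF. If the condition holds then $\tau(k,\Lambda)\to0$, and the limit follows from Theorem 2 and the bound $\alpha(k,\Lambda)\le\alpha$. If it fails then $\Lambda\ge k^a$ for some $a>0$ and infinitely many $k$. Theorem 8 keeps $\alpha(k,\Lambda)$ bounded away from $\alpha$ along this sequence. □

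## 5. Conclusions

When the principal submatrices of order $k$ of an inexact MaxCut solution are positive semidefinite, the best available guarantee can be much stronger than the one obtained by moving toward the identity. A minimum eigenvalue of $-k^{o(1)}$ costs nothing in the limit. For fixed $0<a\le1$ and large $k$, a minimum eigenvalue of $-k^a$ costs $\Theta(a^2)$, and no modification or rounding procedure reduces this order.

These results describe the limits of the guarantees and do not provide a faster algorithm. The modification in §2 is itself defined by an SDP, and our constants are far from practical. For $k^{-1/3}\le\Lambda\le1$, our upper and lower bounds on $1-\mu(k,\Lambda)$ differ by a factor of order $\ln k$, and we have not determined the true order. Our examples also violate the triangle inequalities, so they do not apply to the Max2Sat relaxation considered in [3].
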